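# Mixed Commitments in Multidefender Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multidefender security games of Lou, Smith, and Vorobeychik, several defenders commit to coverage probabilities, and an attacker who observes them strikes a best target, breaking ties uniformly at random. These games may have no equilibrium. We ask whether one appears when each defender may draw her commitment at random. We call a game *solvable* if it then has an $\epsilon$-equilibrium for every $\epsilon>0$. Throughout, each target has two security configurations, covered and uncovered.

Our main result concerns networks with cascading failures, where each defender bears the losses at her own nodes and the attacker maximizes total damage. All such games with $n$ defenders and at most $k$ nodes per defender are solvable if and only if $k=1$ or $n\le 2$. Solvability already fails on a directed network with three defenders and six nodes. It also fails on a suitably partitioned undirected network with identical node values, costs, and cascade probabilities.

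For general utilities and any number of defenders, we show that ties are the only obstacle. A game is solvable whenever no two targets of different defenders have the same uncovered value to the attacker. Every game is solvable if the attacker instead breaks ties by a fixed ranking of the defenders.

## 1. Introduction

Stackelberg games are a standard tool for allocating security resources (Conitzer & Sandholm, 2006; Tambe, 2011). A defender commits to a probability of covering each target, and an attacker learns these probabilities before choosing where to strike. In a power grid or a computer network, however, the targets have many owners, and a failure at one target can spread to the others.

Lou, Smith, and Vorobeychik (2015) model this setting as a game among defenders, each of whom may own many targets. Since the attacker cannot break ties in favor of all of them, they let him choose uniformly among his best targets. They call the resulting solution an *Average-case Stackelberg Equilibrium (ASE)*. They show that an ASE need not exist, even though the defenders' strategies are already probabilities, and they use the profile with the least regret as a substitute.

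A defender's payoff is not linear in these probabilities, because the attacker reacts to them. The usual remedy for nonexistence has therefore not yet been applied. A defender could draw her coverage probabilities from a private lottery, so that the attacker learns the result by surveillance but the other defenders cannot anticipate it. We call such a lottery a *mixed commitment*. Do mixed commitments restore ASE, at least to arbitrary precision?

For targets with two configurations, we answer this question in two parts:

1. **General utilities.** For any number of defenders, mixed $\epsilon$-equilibria exist for all $\epsilon>0$ if targets of different defenders have different uncovered values to the attacker. They exist without this assumption if ties are broken by a ranking of the defenders.
2. **Cascade networks with a damage-maximizing attacker.** Under uniform tie-breaking, existence is guaranteed for $n$ defenders with at most $k$ nodes each exactly when $k=1$ or $n\le2$.

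The second result shows that ownership of several targets, which distinguishes the model of Lou et al., is also what allows existence to fail on cascade networks. A defender who leaves more of her targets tied changes how the attack is divided among everyone else's. The result also has a parallel in their simulations, where welfare can be worst at intermediate levels of decentralization. We find that existence can be non-monotone too: on one fixed network it holds with two defenders, fails with three, and returns when every node has its own defender.

Section 2 reviews related work and Section 3 defines the models. Section 4 proves the general existence results. Section 5 analyzes cascade networks.

## 2. Related Work

Our starting point is the model of Lou et al. (2015), whose independent-target case also appears in Lou and Vorobeychik (2015). Its cascades follow Kempe, Kleinberg, and Tardos (2003) and Letchford and Vorobeychik (2012). Later existence results concern defenders with resource budgets who can protect common targets. Gan, Elkind, and Wooldridge (2018) obtain approximate equilibria when defenders are pessimistic about ties. Mutzari, Aumann, and Kraus (2022) do so for a smoothed attacker. Song, Ling, and Fang (2023) show that scheduling constraints can destroy equilibrium. These results concern coverage vectors rather than lotteries over them.

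Lotteries over protection levels do appear when each defender has one target. Grossklags, Christin, and Chuang (2008) study them in weakest-target games, and Bachrach, Draief, and Goyal (2013) study a related model with contagion. Johnson, Grossklags, Christin, and Chuang (2011) show that exact mixed equilibria can fail in heterogeneous weakest-target games, where all the least protected agents are compromised. Our negative result excludes approximate equilibria as well. Such games resemble all-pay auctions (Barut & Kovenock, 1998), whose standard theory changes when players care which rival wins (Klose & Kovenock, 2015).

Discontinuous games can lack mixed $\epsilon$-equilibria (Sion & Wolfe, 1957). Reny (1999) and Olszewski and Siegel (2023) give sufficient conditions for exact equilibria, but in our model even a lone defender may have no optimal strategy. Simon and Zame (1990) obtain an equilibrium when tie-breaking is chosen as part of the solution. We keep the rule fixed in advance, as ASE requires.

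We borrow three ideas from timing games. The first is to let one player act while another supplies a threat, as in Lemma 2.2 of Solan and Solan (2017). The second is the race to act just after an initial instant, which underlies the three-player game without $\epsilon$-equilibria of Laraki, Solan, and Vieille (2005). In their model the payoffs from simultaneous action are free parameters, whereas ours must be averages generated by a network. The third is the cyclic pattern of preferences of Flesch, Thuijsman, and Vrieze (1997).

## 3. Multidefender Models

### 3.1 The Interdependent Model

There are $n$ defenders. Defender $i$ owns a nonempty set $T_i$, and these sets partition a finite set $T$ of targets. She covers $j\in T_i$ with probability $q_j$ at cost $c_jq_j$, where $c_j\ge0$. The attacker's utility from attacking $j$ is
$$y_j=(1-q_j)b_j+q_ja_j,\qquad a_j<b_j .$$
We use $y_j\in[a_j,b_j]$ in place of $q_j$ as the decision variable. A *commitment* of defender $i$ is a vector $(y_j)_{j\in T_i}$, and its *level* is its largest entry.

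If $j$ is attacked, each defender $i$ receives the *attack utility* $u_{ij}(y_j)$, where $u_{ij}$ is an arbitrary affine function. Her payoff is her attack utility minus her coverage cost. This is the interdependent model of Lou et al. with two configurations, where coverage hurts the attacker.

### 3.2 The Cascade Model

In a *cascade game*, the targets are the nodes of a directed or undirected graph, and node $t$ has value $v_t\ge0$ to its owner. Each edge is live with a given probability, independently of the others. A successful attack on $j$ destroys every node reachable from $j$ along live edges. Let $\tau(j,t)$ be the probability that $t$ is reachable from $j$, with $\tau(j,j)=1$. Defender $i$'s expected loss and the total expected damage are
$$L_{ij}=\sum_{t\in T_i}v_t\,\tau(j,t),\qquad V_j=\sum_i L_{ij}.$$
We assume $V_j>0$. An attack succeeds surely if $j$ is uncovered, and with probability $z_j<1$ if it is covered. The attacker maximizes expected damage. Thus
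$$b_j=V_j,\qquad a_j=z_jV_j,\qquad u_{ij}(y)=-\,y\,L_{ij}/V_j .$$

### 3.3 Solution Concepts

A *tie-breaking rule* assigns to each nonempty set of targets a probability distribution on that set. The attacker applies it to $\arg\max_j y_j$. ASE uses the *uniform rule*. A *ranking rule* fixes an order of the defenders and always selects a target of the first defender represented in the set.

A *mixed commitment* is a Borel probability measure on a defender's commitments. The defenders draw independently, and the attacker observes the realized vector $y$. A profile is a *mixed $\epsilon$-equilibrium* if no defender can gain more than $\epsilon$ by deviating. Under the uniform rule we call it a *mixed $\epsilon$-ASE*. A game is *solvable* under a rule if it has a mixed $\epsilon$-equilibrium for every $\epsilon>0$.

Exact equilibrium would be too much to ask. Give one defender two targets with $b_j=c_j=1$ and $a_j=0$, and attack utilities $-y$ and $-2y$. Under the uniform rule she approaches payoff $-1$ by covering the second target slightly, but she cannot attain it.

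Mixing does help in the homogeneous model of Lou et al. There, each of $n\ge2$ defenders has $k$ independent targets of value $v$ and cost $c$, and no pure ASE exists when $v<kc$. Let each defender draw one coverage probability for all her targets from the distribution $F$ with
$$(1-F(q))^{n-1}=\frac{v-kcq}{v(1-q)},\qquad 0\le q\le \frac{v}{kc}.$$
Every $q$ in this range earns $-v$, and no commitment earns more. This standard all-pay calculation relies on every defender wanting the attack to go elsewhere. With interdependent targets, she may prefer to attract it.

## 4. Equilibrium Analysis of General Interdependent Games

We show that solvability follows once the defenders' incentives can be reconciled at one particular level.

### 4.1 The Critical Level

The attacker can always obtain at least the *floor* $x_0=\max_j a_j$. The targets *available* at level $x$ are $A(x)=\{j:b_j\ge x\}$, and we put $A_i(x)=A(x)\cap T_i$.

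A *conflict* at $x$ is a triple $(i,t,j)$ with $t\in A_i(x)$, $j\in A(x)\setminus T_i$, and $u_{it}(x)>u_{ij}(x)$. In words, defender $i$ would rather be attacked at her own target $t$ than see $j$ attacked. A *weak conflict* has $\ge$ in place of $>$. The *critical level* is
$$\lambda=\sup\big(\{x_0\}\cup\{x>x_0:\text{there is a conflict at }x\}\big).$$

Call a target $j$ *high* if $b_j>\lambda$. Since utilities are continuous and there are finitely many triples, we have two facts.

- **(F1)** There is no conflict above $\lambda$. Hence $u_{it}(\lambda)\le u_{ij}(\lambda)$ whenever $t\in T_i$ and $j\notin T_i$ are both high.
- **(F2)** If $\lambda>x_0$, there is a weak conflict at $\lambda$.

Let $\delta>0$ be so small that $2\delta$ is less than every nonzero number among $|b_j-\lambda|$ and $\lambda-x_0$. Constants in $O(\delta)$ depend only on the game.

Defender $i$ *exposes* $S\subseteq T_i$ at $x$ by setting
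$$y_j=x\quad(j\in S),\qquad y_j=\max\{a_j,\min\{b_j,x-\delta\}\}\quad(j\in T_i\setminus S).$$
This requires $x\in[a_j,b_j]$ for $j\in S$. When $\lambda>x_0$, she *retreats* by exposing the empty set at $\lambda-\delta$, so that her level is at most $\lambda-2\delta$.

The function
$$C_i(x)=\sum_{j\in T_i}c_j\frac{(b_j-x)_+}{b_j-a_j}$$
is nonincreasing and Lipschitz. A commitment of level at most $x$ costs at least $C_i(x)$, and an exposure at $x$ costs at most $C_i(x-\delta)$.

A *closing* is a finitely supported mixed profile $\nu$, one for each small $\delta$, with two properties:

- **(C1)** Every commitment used is an exposure at some $x\in[\lambda-\delta,\lambda+\delta]$.
- **(C2)** No defender can raise her expected attack utility by more than $O(\delta)$ with a commitment of level at most $\lambda+(n+1)\delta$.

A closing ignores costs and large upward deviations. Our first lemma accounts for both.

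**Lemma 1.** *Under any tie-breaking rule, a game with a closing is solvable.*

*Proof.* Consider the grid of levels $\lambda+(s+1)\delta$ for $s=1,2,\dots$, and assign the $s$th level to defender $i$ if $s\equiv i \pmod n$. Define a finite game in which defender $i$ either *waits*, meaning that she plays $\nu_i$, or exposes one available target at one of her grid levels. By Nash's (1951) theorem it has a mixed equilibrium $\mu$.

Fix a defender $i$ and an arbitrary commitment $Y$ of level $x$. It suffices to find an action of the finite game that earns at most $O(\delta)$ less than $Y$ against $\mu_{-i}$. Condition on the others' actions. Let $\xi$ be the highest grid level they use, and let $j$ be the unique target exposed there. Put $\xi=-\infty$ if they all wait.

*Case 1: $x>\lambda+(n+1)\delta$.* Defender $i$ has a grid level $x'\in[x-n\delta,x)$. Let $t$ maximize $u_{it}(x)$ over $A_i(x)$, and let her expose $t$ at $x'$. This costs at most $O(\delta)$ more than $Y$. Since $\xi\ne x'$, there are three possibilities.

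- If $\xi>x$, then $j$ is attacked under both choices.
- If $\xi<x'$, then $Y$ yields at most $u_{it}(x)$, and the exposure yields $u_{it}(x')\ge u_{it}(x)-O(\delta)$.
- If $x'<\xi\le x$, the exposure yields $u_{ij}(\xi)$. Under $Y$, the attacked target is $j$ or one of her own. By (F1), the latter yields at most
$$u_{it}(x)\le u_{it}(\xi)+O(\delta)\le u_{ij}(\xi)+O(\delta).$$

*Case 2: $x\le\lambda+(n+1)\delta$.* Let her wait. This costs at most $C_i(\lambda-2\delta)$, while $Y$ costs at least $C_i(\lambda+(n+1)\delta)$, so the extra cost is at most $O(\delta)$. If all the others wait, (C2) applies. Otherwise waiting yields $u_{ij}(\xi)$. Then $Y$ changes the outcome only by drawing the attack to some $t\in A_i(x)$, which requires $\xi\le x\le\xi+n\delta$. The displayed inequality applies again.

Thus $\mu$ is a mixed $O(\delta)$-equilibrium of the original game. ∎

For the rest of this section, write $u_{ij}$ for $u_{ij}(\lambda)$ and $A_i$ for $A_i(\lambda)$. If $A_i\ne\emptyset$, let $t_i$ maximize $u_{it}$ over $A_i$. Let $o_i$ be the maximum of $u_{it}$ over the high targets of $i$, or $-\infty$ if she has none. By the choice of $\delta$, every target with $y_j\ge\lambda-\delta$ lies in $A(\lambda)$.

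The next lemma lets us disregard deviations above $\lambda$.

**Lemma 2.** *Suppose that for each small $\delta$ there is a finitely supported profile of exposures at points of $[\lambda-\delta,\lambda]$ that satisfies (C2) for deviations of level at most $\lambda$. Then the game has a closing.*

*Proof.* Let $\pi_i$ be defender $i$'s expected attack utility in this profile. A deviation of level in $(\lambda,\lambda+(n+1)\delta]$ draws the attack to one of her high targets and yields at most $o_i+O(\delta)$. If $\pi_i\ge o_i$ for all $i$, we are done.

Otherwise choose $i$ with $\pi_i<o_i$. Let her instead expose a high target $t$ with $u_{it}=o_i$ at $\lambda+\delta$, and leave the other strategies unchanged. She receives at least $o_i-O(\delta)$, and the deviations in (C2) yield at most $\max\{\pi_i,o_i\}+O(\delta)$. Another defender can move the attack from $t$ only to one of her own high targets. By (F1), this gains at most $O(\delta)$. ∎

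### 4.2 Arbitrary Tie-Breaking

We begin with games in which nobody wants to attract the attack.

**Theorem 1.** *If there is no conflict above the floor, the game is solvable under every tie-breaking rule.*

*Proof.* Here $\lambda=x_0$, so $Z=\{j:a_j=\lambda\}$ is nonempty. Consider the finite game in which each defender $i$ exposes at $\lambda$ a set $S_i$ with $Z\cap T_i\subseteq S_i\subseteq A_i$, and receives her attack utility. The attacker's best responses are exactly $\bigcup_i S_i$.

In any commitment of level at most $\lambda$, the targets with $y_j=\lambda$ form such a set $S_i$, and only this set affects the attack. A Nash equilibrium of the finite game therefore satisfies the hypothesis of Lemma 2. Lemma 1 completes the proof. ∎

Conflicts are harmless if the attacker's uncovered values separate the defenders.

**Theorem 2.** *If $b_j\ne b_{j'}$ whenever $j$ and $j'$ have different owners, the game is solvable under every tie-breaking rule.*

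*Proof.* By Theorem 1 we may assume $\lambda>x_0$. All targets with $b_j=\lambda$, if any, have the same owner. We construct a closing and apply Lemma 1.

*Case 1: some weak conflict $(i,t,j)$ at $\lambda$ has $t$ high.* We may choose $t$ with $u_{it}=o_i$. Defender $i$ exposes $t$ at $\lambda+\delta$. The owner of $j$ exposes it at $\lambda+\delta/2$ if it is high, and at $\lambda$ otherwise. Everyone else retreats.

If $j$ is not high, then every target in $A_i$ is high. So in either event, a deviation by $i$ leads to an attack on $j$ or on one of her high targets. Neither gains more than $O(\delta)$. Any other defender can move the attack only to one of her own high targets, and (F1) applies.

*Case 2: there is no such weak conflict.* By (F2), there is a weak conflict of the form $(i,t_i,j)$, and $t_i$ is not high. Hence every target in $A_h$ is high for $h\ne i$. Defender $i$ exposes $t_i$ at $\lambda$, the owner of $j$ exposes $j$ at $\lambda-\delta$, and everyone else retreats.

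A deviation by $i$ leads to an attack in $A_i\cup\{j\}$ and gains at most $O(\delta)$. A defender $h\ne i$ can move the attack only to some $t\in A_h$. Since $t$ is high, $(h,t,t_i)$ is not a weak conflict. Thus $u_{ht}<u_{ht_i}$, and she also gains at most $O(\delta)$. ∎

### 4.3 Tie-Breaking by Rank

Like the uniform rule, a ranking rule gives all defenders the same conjecture about the attacker. It needs no assumption on his values.

**Theorem 3.** *Every game in the model of Section 3.1 is solvable under every ranking rule.*

*Proof.* Again assume $\lambda>x_0$, and number the defenders by rank. By (F2), there is a least $r$ such that some weak conflict at $\lambda$ involves only targets of defenders $1,\dots,r$. By Lemmas 1 and 2, we need only consider deviations of level at most $\lambda$.

*Case 1: $u_{it_i}\ge u_{ij}$ for some $i<r$ and $j\in A_r$.* Defender $i$ exposes $t_i$ at $\lambda$, defender $r$ exposes $j$ at $\lambda$, and the others retreat. Then $t_i$ is attacked. A deviation by $i$ leads to an attack in $A_i\cup\{j\}$ and gains nothing. Another defender $h$ can change the outcome only if $h<i$, by drawing the attack into $A_h$. By minimality of $r$, this makes her worse off.

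*Case 2: otherwise.* Then $u_{ht}<u_{ht_r}$ for all $h<r$ and $t\in A_h$. Moreover, $u_{rt_r}\ge u_{rj}$ for some $j\in A(\lambda)$ owned by an earlier defender. Defender $r$ exposes $t_r$ at $\lambda$, the owner of $j$ exposes $j$ at $\lambda-\delta$, and the others retreat. A deviation by $r$ leads to an attack in $A_r\cup\{j\}$ and gains at most $O(\delta)$. Among the others, only a defender $h<r$ can change the outcome, and she loses by doing so. ∎

## 5. Analysis of Multidefender Games on Cascade Networks

We now return to the uniform rule. Fix a network whose edge probabilities are below one. For $j\ne j'$, the difference $V_j-V_{j'}$ is linear in the node values, and the coefficient of $v_j$ is $1-\tau(j',j)>0$. By Theorem 2, the game is therefore solvable for almost all node values. However, symmetric networks with equal node values do produce ties. We next determine when ties can be tolerated.

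### 5.1 One Node per Defender

We use the inequality of Harris (1960): for independently sampled edges, any two events preserved by adding live edges satisfy $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$.

**Theorem 4.** *A cascade game with one node per defender is solvable under every tie-breaking rule.*

*Proof.* Identify each defender with her node. If $i$ is reachable from $j$ and $t$ is reachable from $i$, then $t$ is reachable from $j$. Harris's inequality gives $\tau(j,t)\ge\tau(j,i)\tau(i,t)$. Multiplying by $v_t$ and summing yields $V_j\ge\tau(j,i)V_i$. Hence
$$\frac{L_{ij}}{V_j}=\frac{v_i\,\tau(j,i)}{V_j}\le\frac{v_i}{V_i}=\frac{L_{ii}}{V_i}.$$
So $u_{ij}(x)\ge u_{ii}(x)$ for all $x\ge0$, and Theorem 1 applies. ∎

### 5.2 Two Defenders

A defender with several nodes may own one whose failure mostly harms others, so conflicts can occur. With two defenders they can always be resolved.

**Theorem 5.** *A cascade game with at most two defenders is solvable under the uniform rule.*

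*Proof.* A single defender has no conflicts. By Theorem 1, we may therefore assume $n=2$ and $\lambda>x_0$. Put $w_j=u_{1j}(\lambda)$, so that $u_{2j}(\lambda)=-\lambda-w_j$. By (F2), the sets $A_1=A_1(\lambda)$ and $A_2=A_2(\lambda)$ are nonempty, and $\min_{A_2}w\le\max_{A_1}w$. The continuous function
$$D(\theta)=\sum_{j\in A_1}(w_j-\theta)_+-\sum_{j\in A_2}(\theta-w_j)_+$$
is nonnegative at $\min_{A_2}w$ and nonpositive at $\max_{A_1}w$. Choose a zero $\theta$ between these points. Let the defenders expose at $\lambda$ the nonempty sets
$$S_1=\{j\in A_1:w_j\ge\theta\},\qquad S_2=\{j\in A_2:w_j\le\theta\}.$$

Since $D(\theta)=0$, the average of $w$ over $S_1\cup S_2$ is $\theta$. A deviation by defender 1 of level at most $\lambda$ replaces $S_1$ by some $S'\subseteq A_1$, possibly empty. Then
$$\sum_{j\in S'\cup S_2}(w_j-\theta)\le D(\theta)=0,$$
so she cannot raise the average. Symmetrically, defender 2 cannot lower it. Lemmas 2 and 1 complete the proof. ∎

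### 5.3 Three Defenders

To exclude approximate equilibria, we must control arbitrary lotteries over commitments. We do so through a finite game.

Let $V=\max_jV_j$, and call the nodes in $H=\{j:V_j=V\}$ *hubs*. Put $H_i=H\cap T_i$ and
$$\ell_i=\begin{cases}\min_{j\in H_i}L_{ij},&\text{if }H_i\ne\emptyset;\\ \max_{j\in T}L_{ij},&\text{if }H_i=\emptyset.\end{cases}$$
In the *hub game*, each defender chooses $S_i\subseteq H_i$. With $S=\bigcup_iS_i$, defender $i$ suffers the loss
$$\phi_i(S)=\frac1{|S|}\sum_{j\in S}L_{ij}\quad(S\ne\emptyset),\qquad \phi_i(\emptyset)=\ell_i .$$
We think of $S$ as the set of hubs with no coverage. When $S$ is empty, each hub owner can secure a loss close to $\ell_i$ by making her favorite hub the least covered. If $\sum_i\ell_i<V$, they cannot all succeed at once.

**Lemma 3.** *Consider a cascade game with all $z_j=0$, $\sum_{j\in H}c_j\ge V$, and $\sum_i\ell_i<V$. Suppose that $\Pr(S=\emptyset)>0$ in every mixed Nash equilibrium of its hub game. Then the cascade game is not solvable under the uniform rule.*

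*Proof.* Take a mixed $\epsilon$-ASE, and let $J_i$ be defender $i$'s expected loss plus cost. The independent random sets $S_i=\{j\in H_i:q_j=0\}$ define a mixed profile $\sigma$ of the hub game. Write $S_{-i}=S\setminus S_i$.

If the attacker's realized utility is $x$, the defenders' losses sum to $x$. Every hub then has $q_j\ge1-x/V$, so their costs sum to at least $V-x$. Hence
$$\sum_iJ_i\ge V.\tag{1}$$

We claim that for every $i$ and every $S'\subseteq H_i$,
$$J_i\le\mathbb E\,\phi_i(S'\cup S_{-i})+\epsilon.\tag{2}$$
If $H_i=\emptyset$, this follows from the deviation that covers nothing. Otherwise let $t\in H_i$ attain $\ell_i$. Let defender $i$ put coverage $0$ on $S'$ and on her non-hubs, and $2\eta$ on her other hubs, except that $t$ gets $\eta$ when $S'=\emptyset$.

If $S'\cup S_{-i}\ne\emptyset$, her loss is exactly $\phi_i(S'\cup S_{-i})$. For any other realization of the opponents' commitments, all their targets have $y_j<V$. Then $t$ is the attacker's unique best response for all sufficiently small $\eta$, and her loss tends to $\ell_i$. Her cost tends to zero, so dominated convergence gives (2).

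Let $\rho_i(\sigma)=\mathbb E\phi_i(S)-\min_{S'}\mathbb E\phi_i(S'\cup S_{-i})\ge0$ be her regret in the hub game, and let $\Delta=V-\sum_i\ell_i>0$. We have $\sum_i\mathbb E\phi_i(S)=V-\Delta\Pr(S=\emptyset)$. Together with (1) and (2), this gives
$$\sum_i\rho_i(\sigma)+\Delta\Pr\nolimits_\sigma(S=\emptyset)\le n\epsilon .$$
The left side is continuous on the compact set of mixed profiles of the hub game, and by hypothesis it never vanishes. Its minimum is positive, which bounds $\epsilon$ away from zero. ∎

**Theorem 6.** *There is a cascade game on a directed network, with three defenders who own two nodes each, that has no mixed $\epsilon$-ASE for all sufficiently small $\epsilon>0$.*

*Proof.* Let $T_1=\{g_1,s_1\}$, $T_2=\{g_2,s_2\}$, and $T_3=\{d,d'\}$. Nodes $g_1$ and $g_2$ have value $0$, and the others have value $1000$. Every node has $z_j=0$ and $c_j=725$. We choose edges that produce the following losses.

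| Attacked node | $g_1$ | $g_2$ | $d$ or $d'$ |
|---|---|---|---|
| Loss of defender 1 | 960 | 921 | 1000 |
| Loss of defender 2 | 949 | 939 | 900 |
| Loss of defender 3 | 991 | 1040 | 1000 |

Both $d$ and $d'$ have an edge to $s_i$ with probability $p_i$, where $p_1=1$ and $p_2=0.9$. This gives the last column. Node $g_j$ has edges to $d$ and $d'$, each with probability $r_j$, where $r_1=0.4955$ and $r_2=0.52$. This gives the last row. Finally, for $i,j\in\{1,2\}$, the edge from $g_j$ to $s_i$ has probability
$$e_{ij}=1-\frac{1-L_{ig_j}/1000}{(1-r_jp_i)^2},$$
with $L_{ig_j}$ taken from the table. This lies in $[0,1]$, since the numerator is in $[0,0.079]$ and the denominator is at least $0.48^2$. The three paths from $g_j$ to $s_i$ are edge-disjoint, so $\tau(g_j,s_i)=1-(1-e_{ij})(1-r_jp_i)^2=L_{ig_j}/1000$, as required.

Each column sums to $V=2900$, while $V_{s_1}=V_{s_2}=1000$. The hubs are thus $g_1,g_2,d,d'$, and their costs sum to $V$. Also $\sum_i\ell_i=960+939+1000=2899<V$. It remains to check the last hypothesis of Lemma 3.

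In the hub game, defender $i$ maximizes the average of $\ell_i-L_{ij}$ over $S$, taken to be zero when $S$ is empty. With columns $g_1,g_2,d,d'$, these numbers are
$$\begin{pmatrix}0&39&-40&-40\\-10&0&39&39\\9&-40&0&0\end{pmatrix}.$$
A defender's own hubs contribute zeros. She therefore strictly prefers to add a hub when the others' chosen entries in her row have a negative sum, and to withhold it when the sum is positive.

Let $\alpha_i=\Pr(g_i\in S)$ and $m=|S_3|$. Suppose an equilibrium has $\Pr(S=\emptyset)=0$. By independence, some defender's set is surely nonempty, which leaves three cases.

*Case 1: $m\ge1$ surely.* The sum in defender 2's row is at least $39-10>0$, so $\alpha_2=0$. The sum in defender 1's row is then negative, so $\alpha_1=1$. Defender 3 now receives $9/(1+m)$ and strictly prefers $m=0$, a contradiction.

*Case 2: $\alpha_2=1$.* The sum in defender 3's row is at most $9-40<0$. She chooses $m=2$, which Case 1 excludes.

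*Case 3: $\alpha_1=1$.* By the previous cases, $\alpha=\alpha_2<1$ and $\Pr(m=0)>0$. Defender 2's gain from adding $g_2$ is $5$, $-29/6$, or $-17/3$ when $m$ is $0$, $1$, or $2$, respectively. Since $\alpha<1$, we must have $\Pr(m=0)<1$. Defender 3 receives
$$f(m)=\frac{9(1-\alpha)}{1+m}-\frac{31\alpha}{2+m},$$
so that
$$f(0)-f(1)=\frac{27(1-\alpha)-31\alpha}{6},\qquad f(0)-f(2)=\frac{24(1-\alpha)-31\alpha}{4}.$$
As $m=0$ is optimal, the second difference is nonnegative, and hence the first is positive. She therefore mixes between $m=0$ and $m=2$, which forces $\alpha=24/55$. Defender 2 must then be indifferent, which forces $\Pr(m=2)=15/32$. Defender 1's expected gain from adding $g_1$ is now
$$-\frac{24}{55}\cdot\frac{17}{32}\cdot\frac{39}{2}+\frac{31}{55}\cdot\frac{15}{32}\cdot\frac{40}{3}+\frac{24}{55}\cdot\frac{15}{32}\cdot\frac{41}{12}=-\frac{526}{1760}<0 .$$
The three terms correspond to $S_{-1}=\{g_2\}$, $\{d,d'\}$, and $\{g_2,d,d'\}$, and the gain is zero when $S_{-1}=\emptyset$. This contradicts $\alpha_1=1$. ∎

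### 5.4 Existence and Decentralization

We can now state the full characterization.

**Theorem 7.** *Let $n,k\ge1$. All cascade games with $n$ defenders and at most $k$ nodes per defender are solvable under the uniform rule if and only if $k=1$ or $n\le2$.*

*Proof.* Theorems 4 and 5 give sufficiency. For $n\ge3$ and $k\ge2$, add $n-3$ defenders to the game of Theorem 6, each owning one isolated node with value $1/n$ and $z_j=0$. They have no choices in the hub game, and they raise $\sum_i\ell_i$ by less than one. Lemma 3 still applies. ∎

The six-node example uses directed edges and tuned probabilities. On larger networks, ordinary symmetry supplies the ties.

**Theorem 8.** *For every $p\in(0,1)$, there is an undirected network with unit node values, cascade probability $p$ on every edge, and a common coverage cost, with the following property. Under the uniform rule, the game is solvable for every partition among at most two defenders and for the partition into single nodes, but not for some partition among three defenders.*

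*Proof.* Take four disjoint stars, each with $2900M$ leaves, and set all $z_j=0$. Theorems 4 and 5 give the positive claims.

Name the centers $g_1,g_2,d,d'$ and assign them as in Theorem 6. Give defender $i$ exactly $ML_{ij}$ leaves of the star centered at $j$, where $L_{ij}$ is the entry of the table above. An attack on a center causes damage $V'=1+2900pM$. An attack on a leaf causes $1+p+p^2(2900M-1)<V'$. The hubs are therefore the centers, and we set the common cost to $V'/4$.

Defender $i$'s loss at center $j$ is $pML_{ij}+\mathbf 1[j\in T_i]$. The new values of $\ell_i$ sum to $2899pM+3$, which is below $V'$ once $pM>2$.

After division by $pM$, the hub games converge to that of Theorem 6 as $M\to\infty$. If infinitely many had an equilibrium with $\Pr(S=\emptyset)=0$, a convergent subsequence would give such an equilibrium of the limit game. We have shown that none exists, so Lemma 3 applies for all large $M$. ∎

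## 6. Conclusion

We asked whether mixed commitments restore equilibrium in multidefender security games with two configurations per target. They do so to arbitrary precision when targets of different defenders have different uncovered values to the attacker, and always when he breaks ties by rank. For cascade games under the uniform rule, we determined exactly which numbers of defenders and nodes per defender guarantee solvability. Where it fails, a positive regret remains however the defenders independently randomize.

Our counterexamples use expensive protection and exact ties, the latter being necessary by Theorem 2. Their regret bound comes from compactness, and we do not claim that it is large. We leave open whether two defenders with general utilities always have mixed $\epsilon$-ASE, whether Theorems 2 and 3 extend to more configurations, and how hard the equilibria are to compute.
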